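\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\epsilon}

\title{How Much Need Not Be Learned: The Sample Complexity of\\ Action Elimination with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Reinforcement Learning (RL) with rich observations, finding an $\eps$-optimal policy costs order $A/\eps^2$ episodes in the worst case, where $A$ is the number of actions. Action elimination tries to avoid this cost by discarding actions that the environment flags as invalid, or whose values are low. We determine how much it can save. For every realizable class $\F$ of Bellman rank $d$ and horizon $H$, we show that $\tilde O(dH^2K(\eps)\log|\F|/\eps^2)$ episodes suffice, where $K(\eps)$ is an explicit effective number of actions. Under a constant noise level, a valid action with gap $\Delta$ adds $\min\{1,\eps/\Delta\}$ to $K(\eps)$, and an invalid action adds only $\eps$. The agent needs no model of the elimination signal, and the set of valid actions may be impossible to learn. A lower bound matches the result up to a factor of $H$ and logarithms, jointly in the gaps, the noise, the rank and the size of the class.
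\end{abstract}

\section{Introduction}
An agent that plays a text game can issue thousands of commands, of which only a few make sense at any moment. Which ones make sense depends on a state that it may never have seen before. Standard exploration with function approximation handles this by trying actions uniformly, so every action costs as much as the ones that matter.

\citet{zahavy} proposed to exploit an \emph{elimination signal}: a noisy bit, received after acting, which indicates that the action was invalid. Assuming that the mean of this bit is linear in known features, they proved that Q-learning with elimination converges, and they bounded the number of visits to each invalid state-action pair. They also argued informally for two stronger claims. Learning should proceed as if only the valid actions existed, and the function approximator should only have to fit those actions. They left elimination based on low Q-values for future work. The difficulty in proving such claims is that a general function class offers no useful confidence interval at a new state, so no action can be safely discarded there.

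In this work, we quantify both claims and also handle low Q-values. Suppose that the signal has mean at most $\ell$ on valid actions and at least $u>\ell$ on invalid ones. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$, and define the \emph{effective number of actions}
\begin{equation}\label{eq:K}
K(\eps)=\kappa\,\sup_s\sum_{a\text{ valid in }s}\min\Big\{1,\frac{\kappa\eps}{\Delta(s,a)}\Big\}+\frac{A\eps}{\sqrt I},
\qquad \kappa=\frac{u+\ell}{u-\ell},\qquad I=\frac{(u-\ell)^2}{u+\ell}.
\end{equation}
We prove that $K(\eps)$ replaces $A$ in the sample complexity of RL under low Bellman rank (Theorem~\ref{thm:upper}). We also prove that the form of \eqref{eq:K}, including both occurrences of $\kappa$, is unavoidable (Theorem~\ref{thm:lower}). The upper bound needs no linearity, Bellman completeness or bounded eluder dimension. Nothing about the signal has to be realizable.

Our algorithm never decides that a particular action is bad. It explores in favor of the hypotheses that are still alive, and charges each one for the variance that it causes. Hypotheses with a small charge can be tested cheaply. Among those with a large charge, almost all must be suboptimal, and they are passed to a coarser test that can afford their variance.

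\section{Related Work}
\textbf{Elimination signals:} Text game benchmarks often supply the valid actions to the agent \citep{hausknecht}. Methods that learn them from feedback include those of \citet{zahavy} and \citet{seurin}. \citet{reboul} give regret bounds for linear MDPs in which each attempt reveals a noiseless linear validity score. The guarantees in this line of work require a correct model of validity, which we do not.

\textbf{RL with general function approximation:} \citet{jiang} introduced the Bellman rank and the idea of deleting hypotheses by their average Bellman error. Their algorithm, OLIVE, uses $\tilde O(d^2H^3A\log|\F|/\eps^2)$ episodes. Later frameworks keep the factor $A/\eps^2$ in this setting \citep{du,jin}. \citet{dong} combine OLIVE with low-variance exploration to obtain $\sqrt T$ regret. For low-rank MDPs with a realizable \emph{model} class, the rate $dA/\eps^2$ is attainable \citep{agarwal}, and \citet{huang} prove matching bounds that are also sharp in $H$. Hence the factor $A$ cannot be improved without using signals, gaps or other structure.

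\textbf{Elimination by value:} \citet{evendar} analyzed action elimination in bandits and tabular MDPs, and \citet{wagenmaker} gave refined tabular bounds. With function approximation, the gap-dependent bounds of \citet{foster} need a bounded disagreement coefficient. Without such a condition, gaps do not give logarithmic regret \citep{squarecb}. They do reduce the sample complexity of contextual bandits \citep{li,krishnamurthy}, where each reward is an unbiased sample of $Q^*$. No such sample is available when $H>1$.

\textbf{Sparse contextual bandits:} The closest result is that of \citet{erez}, who prove the tight rate $(k/\eps^2+A/\eps)\log|\F|$ for $k$-sparse rewards, even without realizability. This covers our problem when $H=1$, the signal is exact and the gaps are ignored. We borrow their idea of running multiplicative weights on the variances of importance-weighted estimators. Exploration that controls these variances goes back to \citet{dudik}. Our additions are the charging argument, which handles unmodeled noise and unknown gaps, and the passage of hypotheses between accuracy scales, which handles long horizons.

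\section{Action Elimination}
We consider an episodic MDP with horizon $H$, actions $\{1,\dots,A\}$ and a countable state space. Each state includes its time step, and the first state has law $\mu_1$. Playing $a$ in $s$ produces a reward $r\ge0$, a signal $e\in\{0,1\}$ and a next state $s'$, with an arbitrary joint law that depends on $(s,a)$. The total reward from any state onward is at most $1$. A policy is $\eps$-optimal if its value from $\mu_1$ is within $\eps$ of the optimum. The agent knows two thresholds $0\le\ell<u\le1$.

\begin{definition}
Every pair $(s,a)$ is either \emph{valid}, meaning $\E[e\mid s,a]\le\ell$, or \emph{invalid}, meaning $\E[e\mid s,a]\ge u$.
\end{definition}

The agent is given a finite class $\F$ of hypotheses. A hypothesis $f$ consists of a deterministic policy $\pi_f$ and a value function $V_f$ with range $[0,1]$, which vanishes once the episode is over. For example, a Q-network and an elimination network together define a hypothesis by maximizing over the actions that are not eliminated. In that case $\log_2|\F|$ is at most the number of bits in the weights.

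\begin{assumption}[Realizability]\label{as:real}
Some $f^*\in\F$ has $V_{f^*}=V^*$, and $\pi_{f^*}(s)$ is valid and optimal in every state $s$.
\end{assumption}

\begin{definition}
A \emph{roll-in} of depth $h$ plays $\pi_{g_i}$ at each step $i<h$, for some $g_1,\dots,g_{h-1}\in\F$. We identify it with the law $\mu$ of the state at step $h$. The \emph{average Bellman error} of $f$ on $\mu$ is
\[
\Err(\mu,f)=\E\big[V_f(s)-r-V_f(s')\big],\qquad s\sim\mu,\quad a=\pi_f(s).
\]
\end{definition}

\begin{assumption}[Bellman rank]\label{as:rank}
For every $h$, the matrix $\Err(\mu,f)$, indexed by roll-ins of depth $h$ and by $f\in\F$, has rank at most $d$, where $d\ge1$.
\end{assumption}

This is the rank of \citet{jiang}, except that a roll-in may switch between hypotheses. The two notions agree when $\F$ is a product over time steps. The assumption holds for \emph{every} class $\F$ in block MDPs with $d$ latent states and in MDPs with transitions of rank $d$.

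We write $V(\mu,f)=\E_\mu V_f(s)$ for the value that $f$ predicts, $J(\mu,f)=\E_\mu V^{\pi_f}(s)$ for the value that it earns, and $V^*(\mu)=\E_\mu V^*(s)$. Throughout, $L$ is an integer confidence parameter that is larger than an absolute constant.

\subsection{What elimination saves}
The bound $K(\eps)/\eps^2$ assigns a price to each action.

\emph{Invalid actions:} Each one costs $1/(\eps\sqrt I)$, whatever its value. With $k$ valid actions per state and constant thresholds, the total is of order $k/\eps^2+A/\eps$. So learning does proceed as if there were only $k$ actions, but only once $\eps\lesssim k/A$.

\emph{Actions with low Q-values:} The agent can always ignore the signal by taking $e\equiv0$, $\ell=0$ and $u=1$. Since gaps are at most $1$, for $\eps\le1$ this gives
\begin{equation}\label{eq:nosignal}
K(\eps)\le2\sup_s\sum_a\min\{1,\eps/\Delta(s,a)\}\le2A.
\end{equation}
An action with gap $\Delta>\eps$ then costs $1/(\eps\Delta)$ instead of $1/\eps^2$, although the good actions change from state to state.

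We will use that $K(\eps)\ge1$, that $K$ is nondecreasing, and that $K(2\eps)\le2K(\eps)$.

\subsection{Action elimination without a model of the signal}\label{sec:probe}
A fixed roll-in $\mu$ gives a contextual bandit with contexts $s\sim\mu$. The procedure \textsc{Probe}$(\mu,P,\eps,K,\alpha)$ uses it to search for Bellman errors of size $\alpha$ in a nonempty set $P\subseteq\F$. Set
\[
n=\lceil L^6K/\alpha^2\rceil,\qquad \eta=1/(L^3Kn).
\]
Each $f\in P$ starts with \emph{weight} $w_0(f)=e^{-L}$, \emph{charge} $b_0(f)=0$, and sums $Y_0(f)=Z_0(f)=0$. It is \emph{active} in round $t$ if $b_{t-1}(f)<1$.

In round $t=1,\dots,n$, start an episode and roll in to $s_t\sim\mu$. Let $W_t(a)$ be the total weight $w_{t-1}(f)$ of the active $f$ with $\pi_f(s_t)=a$. Draw $a_t$ from
\begin{equation}\label{eq:design}
q_t(a)=\frac13\bigg(\frac{W_t(a)}{\sum_{a'}W_t(a')}+\frac{\sqrt{W_t(a)}}{\sum_{a'}\sqrt{W_t(a')}}+\frac1A\bigg),
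\end{equation}
or uniformly if nothing is active. Observe $(r_t,e_t,s'_t)$ and put $\omega_t=(u+\ell-2e_t)/(u-\ell)$. For each active $f$, let $y_t=1/q_t(\pi_f(s_t))$ and $\rho_t=y_t\mathbf 1\{a_t=\pi_f(s_t)\}$, and update
\begin{align*}
w_t&=w_{t-1}(1+\eta y_t\rho_t\omega_t), & b_t&=b_{t-1}+w_{t-1}(\eta y_t+1/n),\\
Y_t&=Y_{t-1}+y_t, & Z_t&=Z_{t-1}+\rho_t\big(V_f(s_t)-r_t-V_f(s'_t)\big).
\end{align*}
Inactive hypotheses keep their values. A hypothesis whose actions are rarely sampled tends to gain weight if they are valid and to lose weight if they are invalid. After round $n$, \emph{delete} $f$ if
\begin{itemize}
\item[(T1)] $w_t(f)<\exp(-2L+\eta Y_t(f)/2)$ for some $t$, or
\item[(T2)] $b_n(f)<1$ and $|Z_n(f)|\ge n\alpha/2$.
\end{itemize}
Finally, choose $\theta\in(0,1]$ to maximize $\theta\,|\{f\in P:b_n(f)\ge\theta\}|$, and call the maximum $\sigma$. Return $U=\{f\in P:b_n(f)\ge\theta\}$ if $\sigma\ge e^{-L/2}|P|$, and $U=\emptyset$ otherwise. Here $P$ is the input set, so $U$ may contain deleted hypotheses.

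\begin{proposition}\label{prop:probe}
Suppose that $K\ge K(\eps)$, $0<\alpha\le\eps$ and $n\le e^L$. Then:
\begin{itemize}
\item[(i)] $f^*$ is deleted with probability at most $3e^{-L}$.
\item[(ii)] The expected number of $f\in P$ with $|\Err(\mu,f)|\ge\alpha$ that are neither deleted nor in $U$ is at most $2e^{-L/2}|P|$.
\item[(iii)] With probability at least $1-e^{-L/2}$, at most $|U|/L$ members of $U$ satisfy $J(\mu,f)\ge V^*(\mu)-\eps$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:probe} for the proof. Part (iii) is the main step. It certifies that almost all of $U$ is suboptimal, even though the construction of $U$ uses no rewards.

\subsection{Concurrent Learning}\label{sec:compare}
If almost all of $U$ is suboptimal, then $V^*(\mu)$ is larger than what almost all of $U$ earns. A member that predicts a low value is therefore wrong. A member that predicts a high value typically fails to earn it, and so has a Bellman error along its own trajectory.

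The procedure \textsc{Compare}$(\mu,U,\eps)$ separates these two cases. It does nothing if $U=\emptyset$. Otherwise it draws $L^3$ members of $U$ independently and uniformly, and estimates $J(\mu,g)$ for each draw $g$ from $\lceil L^2/\eps^2\rceil$ episodes. Let $\vartheta$ be the $2L^2$-th largest estimate. From $\lceil L^2/\eps^2\rceil$ further states $s\sim\mu$, it computes the empirical mean $\hat V(f)$ of $V_f(s)$ for all $f\in U$. It deletes every $f\in U$ with $\hat V(f)<\vartheta+3\eps/4$.

\begin{proposition}\label{prop:compare}
(i) If at most $|U|/L$ members of $U$ satisfy $J(\mu,f)\ge V^*(\mu)-\eps$, then \textsc{Compare} deletes $f^*$ with probability at most $e^{-L}$.
(ii) In all cases, the expected number of undeleted $f\in U$ with $V(\mu,f)-J(\mu,f)<\eps/2$ is at most $5|U|/L$.
\end{proposition}

Alternating the two procedures gives our main result. The proofs are in Appendices~\ref{app:compare} and~\ref{app:upper}.

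\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:real} and~\ref{as:rank} hold, let $\eps,\delta\in(0,1/2]$, and let $K\ge K(\eps)$. Put $L=\lceil C\ln(dHK\ln(3|\F|)/(\eps\delta))\rceil$ for a large absolute constant $C$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\eps$-optimal policy after
\[
O\Big(L^9\,\frac{dH^2K}{\eps^2}\,\ln\frac{|\F|}{\delta}\Big)\quad\text{episodes.}
\]
\end{theorem}

Knowledge of $K$ and $d$ is needed only to decide when to stop. Given a budget of $n$ episodes, run the algorithm with and without the signal for all powers of two $1/\eps',K',d'\in[2,n]$. Divide half of the budget equally among these $O(\log^3n)$ runs, abort any run that exceeds its share, and use the other half to select the best output. For any $\eps$ such that $n$ exceeds the bound of Theorem~\ref{thm:upper} by a polylogarithmic factor, a run with $\eps'\in(\eps/4,\eps/2]$ succeeds, and the selected policy is $\eps$-optimal with high probability.

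An exact signal also removes all structural requirements from the invalid actions.

\begin{corollary}\label{cor}
Let $\ell=0$ and $u=1$, let each state have at most $k$ valid actions, and let Assumption~\ref{as:real} hold. Suppose that at each step, the next-state laws of the valid pairs that are reachable by valid actions span a space of dimension at most $d$. Then $\tilde O\big(dH^2(k/\eps^2+A/\eps)\log(|\F|/\delta)\big)$ episodes suffice.
\end{corollary}
\begin{proof}
End the episode, without further reward, at the first flagged action. This preserves $V^*$ and does not increase the value of any policy. The law of a roll-in of depth $h\ge2$, restricted to episodes that have not ended, lies in the given span. Hence Assumption~\ref{as:rank} holds in the modified MDP, and $K(\eps)\le k+A\eps$.
\end{proof}

Here the signal is essential. An $A$-ary tree with one rewarding leaf satisfies the corollary with $d=k=1$ and $|\F|=A^H$, yet it takes $\Omega(A^H)$ episodes to solve without the signal.

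\section{Method}
Algorithm~\ref{alg} keeps the set $\V$ of undeleted hypotheses and divides it into pools $P_0,P_1,\dots$. A deleted hypothesis leaves both $\V$ and its pool. Each $g\in P_j$ carries a roll-in, called its \emph{tag}, on which it is suspected of overestimating its own return by $\eps_j/2$. We write $\mu_{g,h}$ for the roll-in that executes the tag of $g$ and then follows $\pi_g$ until depth $h$.

\begin{algorithm}[h]
\caption{Hypothesis elimination with an elimination signal}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\F,\eps,\delta,K,d,\ell,u$
\State $\eps_j\gets2^{j-1}\eps$, \ $M\gets\lceil\log_2(4/\eps)\rceil$, \ $T\gets L^2dH^2$, \ $R\gets\lceil\log_2(2|\F|/\delta)\rceil$, \ $\V\gets\F$
\For{$R$ phases, as long as $\V\ne\emptyset$,}
  \State \textsc{Compare}$(\mu_1,\V,\eps_0)$ \Comment{the opening call}
  \State $P_0\gets\V$, with every tag equal to $\mu_1$; \ $P_1,\dots,P_M\gets\emptyset$
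  \For{$j=0,\dots,M-1$}
    \For{$T$ iterations, as long as $P_j\ne\emptyset$,}
      \State Draw $g\in P_j$, $h\in\{1,\dots,H\}$ and $i\in\{1,\dots,T\}$ independently and uniformly
      \If{$h$ is at least the depth of the tag of $g$}
        \State $\mu\gets\mu_{g,h}$; \ $U\gets\textsc{Probe}\big(\mu,P_j,\eps_{j+1},2^jK,\eps_j\sqrt{i/T}\big)$
        \State \textsc{Compare}$(\mu,U,\eps_{j+1})$
        \State Move $U\cap\V$ from $P_j$ to $P_{j+1}$, with tag $\mu$
      \EndIf
    \EndFor
  \EndFor
\EndFor
\State \textbf{return} the policy with the highest estimated return among those drawn in the opening calls
\end{algorithmic}
\end{algorithm}

\textbf{Scales:} Moving to the next pool doubles the variance that we allow, and also doubles the size of the error that we look for. The cost of a pool is therefore half that of the previous one.

\textbf{Progress:} Low rank implies that the roll-in of a random suspect reveals errors in many other suspects. As a result, each phase halves $\V$ in expectation, in the spirit of the halving algorithm \citep{littlestone}.

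\textbf{Termination:} The algorithm eventually deletes every hypothesis, including $f^*$. With high probability, $f^*$ can be deleted only by an opening call in which more than a $1/L$ fraction of $\V$ is near-optimal. That call draws a good policy.

\section{Lower Bounds}
We now fix the noise level and a profile of gaps. Let $0=\Delta_1=\Delta_2=\Delta_3\le\dots\le\Delta_k\le1/32$, with $k\ge3$. An MDP \emph{respects the profile} if every state has at most $k$ valid actions, and the $j$-th smallest gap among them is at least $\Delta_j$. By \eqref{eq:K} and \eqref{eq:nosignal}, Theorem~\ref{thm:upper} applies to all such MDPs with $K=2\bar K$, where
\[
\bar K=\min\bigg\{A,\ \kappa\sum_{j=1}^k\min\Big\{1,\frac{\kappa\eps}{\Delta_j}\Big\}+\frac{A\eps}{\sqrt I}\bigg\}.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $\ell\le1/2$, $A\ge\kappa k$, $\eps\le1/256$, $H\ge C\ln(2d)$ and $N\ge(dHA/\eps)^C$. There is a class $\F$ with $|\F|\le N$ for which any algorithm needs a budget of at least
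\[
\frac{dH\bar K\ln N}{C\eps^2\ln(A/\eps)}
\]
episodes to return an $\eps$-optimal policy with probability $1/2$ on every MDP that respects the profile and satisfies Assumptions~\ref{as:real} and~\ref{as:rank}.
\end{theorem}

\textbf{Rooms domain:} In the hard instances (Appendix~\ref{app:lower}), the agent walks to one of about $dH$ rooms, sees a fresh observation and acts once. In one room, one hypothesis occasionally recommends an action that beats the default. Until that hypothesis is nearly identified, this room looks like all the others.

\textbf{The two factors of $\kappa$:} An action that is valid with probability about $1/\kappa$, in a way that cannot be predicted, produces the same signals as an action that is always valid. This multiplies the number of plausible actions by $\kappa$ and divides their average gaps by $\kappa$.

\section{Summary}
We showed that the cost of a large action space in RL with low Bellman rank is governed by the effective number of actions \eqref{eq:K}. An agent can profit from an elimination signal that it cannot predict, and from action gaps that it does not know. Three limitations remain. Like OLIVE, the algorithm enumerates $\F$, so the result is statistical and not computational. Our bounds differ by a factor of $H$ and by logarithms that we did not optimize. Finally, the lower bound allows ties among the best actions, and a uniform gap below a unique best action may permit faster rates.

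\appendix
\section{Proof of Proposition~\ref{prop:probe}}\label{app:probe}
We first analyze the two tests and then the charges. Expectations within round $t$ are conditional on the earlier rounds. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

\paragraph{Preliminaries.} Note that $I\le\kappa I=u-\ell\le1$ and $1\le y_t\le3A$. From $n\ge L^6K/\eps^2$ and $K\ge A\eps/\sqrt I$ we get
\begin{equation}\label{eq:small}
\eta A^2\le I/L^9,\qquad \eps n\ge L.
\end{equation}
We have $\omega\le\kappa$ and $|\omega|\le2/I$, so each update multiplies a weight by a factor in $[1/2,2]$.

Fix a pair $(s,a)$ and let $\bar\omega=\E[\omega\mid s,a]$. Then $\bar\omega\in[1,\kappa]$ if the pair is valid, and $\bar\omega\le-1$ otherwise. Since $2\E e\le(u+\ell)(1+|\bar\omega|)$,
\[
\E\omega^2\le\frac{(u+\ell)^2+4\E e}{(u-\ell)^2}\le\frac{4+2|\bar\omega|}{I}\le\frac{6|\bar\omega|}{I}.
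\]
For $|x|\le1/2$ we have $e^x\le1+x+x^2$ and $(1+x)^{-1}\le1-x+2x^2$. Hence, for $0\le\zeta\le I/24$,
\begin{align}
\text{valid pairs:}&\qquad \E e^{\zeta\omega}\le1+\tfrac54\kappa\zeta,\qquad \E(1+\zeta\omega)^{-1}\le1-\zeta/2,\label{eq:valid}\\
\text{invalid pairs:}&\qquad \E e^{\zeta\omega}\le1-\tfrac34\zeta.\label{eq:invalid}
\end{align}

\paragraph{The signal test.} Suppose that $f^*$ is active. Given $s_t$, its action is valid and is played with probability $1/y_t$. By \eqref{eq:valid} with $\zeta=\eta y_t^2$,
\[
\E[w_{t-1}/w_t\mid s_t]\le1-\eta y_t/2\le e^{-\eta y_t/2}.
\]
So $e^{\eta Y_t/2}w_0/w_t$ is a supermartingale for $f^*$, and (T1) deletes $f^*$ with probability at most $e^{-L}$.

Now take any $f$ that is not deleted by (T1) and has $b_n<1$. It was active in every round. Using $x\ge e^{x/2}-1$ on $[0,1]$,
\[
1>b_n\ge e^{-2L}\sum_t\eta y_te^{\eta Y_{t-1}/2}\ge e^{-2L}\big(e^{\eta Y_n/2}-1\big).
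\]
Therefore
\begin{equation}\label{eq:Y}
\eta Y_n(f)\le5L.
\end{equation}

\paragraph{The Bellman test.} Fix $f\in P$. Let $\xi_t=V_f(s_t)-r_t-V_f(s'_t)\in[-2,1]$, and let $\bar\xi(s)$ be its mean when $\pi_f(s)$ is played in $s$. For $\lambda=\pm\sqrt\eta$, \eqref{eq:small} gives $|\lambda\rho_t\xi_t|\le1/2$. Thus
\[
\E[e^{\lambda\rho_t\xi_t}\mid s_t]\le\exp(\lambda\bar\xi(s_t)+4\eta y_t).
\]
Hoeffding's lemma gives $\E e^{\lambda\bar\xi(s_t)}\le\exp(\lambda\Err(\mu,f)+9\eta/8)$. Since $y_t\ge1$, the process $\exp\big(\lambda(Z_t-t\Err(\mu,f))-6\eta Y_t\big)$, stopped when $f$ becomes inactive, is a supermartingale. So with probability at least $1-2e^{-L}$, if $f$ is not deleted by (T1) and $b_n(f)<1$, then \eqref{eq:Y} yields
\begin{equation}\label{eq:accuracy}
\Big|\frac{Z_n}{n}-\Err(\mu,f)\Big|\le\frac{31L}{n\sqrt\eta}=31\sqrt{\frac{L^5K}{n}}<\frac\alpha2.
\end{equation}
As $\Err(\mu,f^*)=0$, this proves (i).

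By \eqref{eq:accuracy}, a hypothesis with $|\Err(\mu,f)|\ge\alpha$ is deleted or has $b_n\ge1$, except with probability $2e^{-L}$. If $\sigma\ge e^{-L/2}|P|$, all hypotheses with $b_n\ge1$ are in $U$. Otherwise there are at most $\sigma<e^{-L/2}|P|$ of them. This proves (ii).

\paragraph{Weights and charges are bounded.} The updates give $w_t-w_{t-1}\le3A\kappa(b_t-b_{t-1})$. If $f$ is active in round $t$, it follows that $w_{t-1}\le4A\kappa$, and so $w_{t-1}\eta y_t\le12\kappa\eta A^2\le1$. Also $w_{t-1}\le2n$: this is clear for $t=1$, and otherwise $w_{t-1}\le2w_{t-2}\le2nb_{t-1}$. Consequently, at all times,
\begin{equation}\label{eq:bounded}
b_t(f)\le4,\qquad w_t(f)\le4n.
\end{equation}

\paragraph{Near-optimal hypotheses receive little of the charge.} Let
\[
G=\{f\in P:\E_{s\sim\mu}\Delta(s,\pi_f(s))\le\eps\}.
\]
Since $J(\mu,f)\le V^*(\mu)-\E_\mu\Delta(s,\pi_f(s))$, it suffices for (iii) to show $|U\cap G|\le|U|/L$. We may assume $G\ne\emptyset$. Write $b(S)=\sum_{f\in S}b_n(f)$. We claim that with probability at least $1-e^{-L/2}$,
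\begin{equation}\label{eq:charge}
b(G)\le6e^{-L}|P|+1332\,b(P)/L^3.
\end{equation}

Let $W^G_t(a)$ be the part of $W_t(a)$ that comes from $G$, and let $z_t(a)=\eta W_t^G(a)/q_t(a)$. Let $z_t^{\rm val}$ and $z_t^{\rm inv}$ be the sums of $z_t(a)$ over the valid and the invalid actions in $s_t$. Define
\[
\Phi_t=\sum_{f\in G}w_t(f),\qquad
\Psi_t=\Phi_t+\frac12\sum_{\tau\le t}(z_\tau^{\rm val}+z_\tau^{\rm inv}),\qquad
\Gamma_t=\sum_aW_t^G(a)\Delta(s_t,a),
\]
and $\Psi^*=\max_{0\le t\le n}\Psi_t$. The definition of the charge gives $b(G)\le3\Psi^*$. By \eqref{eq:bounded} and $n\le e^L$, we have $\Psi_0\le\Psi^*\le6e^{2L}\Psi_0$.

Fix $B\ge\Psi_0$, and stop after the first round in which $\Psi_t>B$. In every round up to and including that one, $\Phi_{t-1}\le B$. Put $\lambda=L^2/B$. We have $\Phi_t-\Phi_{t-1}=z_t(a_t)\omega_t/q_t(a_t)$, and $\lambda z_t(a)/q_t(a)\le9L^2\eta A^2\le I/24$ for all $a$. By \eqref{eq:valid} and \eqref{eq:invalid},
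\[
\E[e^{\lambda(\Phi_t-\Phi_{t-1})}\mid s_t]\le\exp\big(\lambda(\tfrac54\kappa z_t^{\rm val}-\tfrac34z_t^{\rm inv})\big),
\quad\text{so}\quad
\E[e^{\lambda(\Psi_t-\Psi_{t-1})}\mid s_t]\le e^{2\lambda\kappa z_t^{\rm val}}.
\]
The weights and the active set are fixed before $s_t$ is drawn. Hence $\Gamma_t\in[0,B]$ has mean at most $\eps B$, and $\E e^{\Gamma_t/B}\le e^{2\eps}$. Apply Ville's inequality to both processes. With probability at least $1-2e^{-L}$, for all $t$ up to the stopping time,
\begin{equation}\label{eq:two}
\Psi_t\le\Psi_0+2\kappa\sum_{\tau\le t}z_\tau^{\rm val}+\frac BL,\qquad
\sum_{\tau\le t}\Gamma_\tau\le B(2\eps n+L)\le3\eps nB.
\end{equation}
Take a union bound over $B=2^i\Psi_0$ for $0\le i\le3L$. The failure probability is at most $e^{-L/2}$. One of these values satisfies $\Psi^*\le B\le2\Psi^*$, and for it \eqref{eq:two} holds for all $t\le n$. We fix this $B$.

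Call a valid action \emph{near} if its gap is at most $\kappa\eps$, and \emph{far} otherwise. By \eqref{eq:K}, each state has at most $K/\kappa$ near actions, and $\sum_{\rm far}1/\Delta(s,a)\le K/(\kappa^2\eps)$.

For near actions, the first term of \eqref{eq:design} gives $z_t(a)\le3\eta\sum_{a'}W_t(a')$. The term $1/n$ in the charge gives $\sum_t\sum_{a'}W_t(a')\le n\,b(P)$. So
\[
\kappa\sum_t\sum_{\rm near}z_t(a)\le3\eta Kn\,b(P)=3b(P)/L^3.
\]
For far actions, let $S_t=\sum_a\sqrt{W_t(a)}$. The second term of \eqref{eq:design} and Cauchy--Schwarz give
\[
\kappa\sum_{\rm far}z_t(a)\le3\kappa\eta S_t\sum_{\rm far}\sqrt{W_t^G(a)}\le3\eta S_t\sqrt{K\Gamma_t/\eps}.
\]
Since $q_t$ sums to one, Cauchy--Schwarz also gives $S_t^2\le\sum_aW_t(a)/q_t(a)$, and so $\eta\sum_tS_t^2\le b(P)$. Summing over $t$ and using \eqref{eq:two},
\[
\kappa\sum_t\sum_{\rm far}z_t(a)\le3\sqrt{\eta K/\eps}\,\sqrt{b(P)}\,\sqrt{3\eps nB}\le3\sqrt{6\Psi^*b(P)/L^3}.
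\]
Substituting both bounds in \eqref{eq:two},
\[
\Psi^*\le\Psi_0+\frac{6b(P)}{L^3}+6\sqrt{\frac{6\Psi^*b(P)}{L^3}}+\frac{2\Psi^*}{L}
\le\Psi_0+\frac{222\,b(P)}{L^3}+\frac{\Psi^*}{2}.
\]
Together with $b(G)\le3\Psi^*$ and $\Psi_0\le e^{-L}|P|$, this proves \eqref{eq:charge}.

\paragraph{The returned set.} By \eqref{eq:bounded} and the definition of $\sigma$,
\[
b(P)=\int_0^4|\{f:b_n(f)\ge x\}|\,dx\le e^{-L}|P|+\int_{e^{-L}}^1\frac\sigma x\,dx+3\sigma=e^{-L}|P|+(L+3)\sigma.
\]
If $U\ne\emptyset$, then $|P|\le e^{L/2}\sigma$ and $\sigma=\theta|U|$. Hence \eqref{eq:charge} gives
\[
\theta|U\cap G|\le b(G)\le\Big(7e^{-L/2}+\frac{1332(L+3)}{L^3}\Big)\sigma\le\frac{\theta|U|}{L},
\]
which proves (iii). \qed

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
By Hoeffding's inequality, each estimate in \textsc{Compare} is within $\eps/8$ of its mean, except with probability $2e^{-L^2/32}$.

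(i) The number of draws with $J(\mu,g)\ge V^*(\mu)-\eps$ has mean at most $L^2$. By Chernoff's bound it is less than $2L^2$, except with probability $e^{-L^2/3}$. If so, and if the $L^3$ return estimates and $\hat V(f^*)$ are accurate, then
\[
\vartheta\le V^*(\mu)-7\eps/8,\qquad \hat V(f^*)\ge V^*(\mu)-\eps/8\ge\vartheta+3\eps/4.
\]
The failure probabilities sum to at most $e^{-L}$.

(ii) Choose $v$ such that at least $4|U|/L$ members have $J(\mu,f)\ge v$ and at most $4|U|/L$ have $J(\mu,f)>v$. At least $2L^2$ draws have $J(\mu,g)\ge v$, except with probability $e^{-L^2/2}$. Fix $f$ with $J(\mu,f)\le v$. With probability at least $1-e^{-L}$, we have $\vartheta\ge v-\eps/8$ and $\hat V(f)$ is accurate. If $f$ is then not deleted,
\[
V(\mu,f)\ge\vartheta+5\eps/8\ge J(\mu,f)+\eps/2.
\]
So the expected count is at most $(4/L+e^{-L})|U|\le5|U|/L$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
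We need a clipped form of the inequality $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_F^2$. The unclipped form is used in a similar way by \citet{alon} and \citet{russo}.

\begin{lemma}\label{lem:rank}
Let $D$ be a real square matrix of rank at most $d$, and let $g,f$ be independent uniform indices. Put $\tau=\E\min\{1,|D_{ff}|\}$ and $\beta=\E\min\{1,D_{gf}^2\}$. Then $\beta\ge\tau^2/(12d)$.
\end{lemma}
\begin{proof}
Assume $\tau>0$, so that $\beta>0$. Multiply each column by a number in $[-1,1]$ so that its diagonal entry becomes $\min\{1,|D_{ff}|\}$. This increases neither the rank nor the absolute value of any entry.

Draw $m=\lceil\tau/(2\beta)\rceil$ independent uniform indices $f_1,\dots,f_m$ and form the $m\times m$ matrix $(D_{f_if_j})$. Obtain $B$ by zeroing every column that has an off-diagonal entry of absolute value above $1$. Each column is zeroed with probability at most $(m-1)\beta\le\tau/2$. Therefore
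\[
\E\operatorname{tr}B\ge m\tau/2,\qquad \E\|B\|_F^2\le m\tau+m(m-1)\beta\le3m\tau/2.
\]
Since $B$ has rank at most $d$, we get $(m\tau/2)^2\le3dm\tau/2$. Thus $\tau^2/(2\beta)\le m\tau\le6d$.
\end{proof}

Proposition~\ref{prop:probe} applies to every call of \textsc{Probe}. Indeed, $K(\eps_{j+1})\le2^jK$, $\alpha\le\eps_{j+1}$ and $n\le8L^8dH^2K/\eps^2\le e^L$. For large $C$ we also have $M\le L/30$ and $20RMTe^{-L/2}\le\delta$.

\paragraph{Each phase halves $\V$.} Condition on the start of a phase, and let $N=|\V|$. Call $f\in P_j$ \emph{exposed} if $V(\mu,f)-J(\mu,f)\ge\eps_j/2$ for its tag $\mu$. This status does not change while $f$ is in $P_j$. The sets given to \textsc{Compare} at scale $\eps_j$ during the phase are disjoint. By Proposition~\ref{prop:compare}(ii), at most $5N/L$ unexposed hypotheses enter $P_j$ in expectation.

Consider an iteration on $P_j$, and let $X\ne\emptyset$ be its current set of exposed members. For $g,f\in X$, let $D^h_{gf}=\Err(\mu_{g,h},f)/\eps_j$, with a zero row if $h$ is less than the depth of the tag of $g$. Each $D^h$ has rank at most $d$. If $f$ has tag $\mu$ of depth $h_0$, telescoping gives
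\[
V(\mu,f)-J(\mu,f)=\sum_{h=h_0}^H\Err(\mu_{f,h},f).
\]
So $\sum_h\min\{1,|D^h_{ff}|\}\ge1/2$ for every $f\in X$. By Lemma~\ref{lem:rank} and Jensen's inequality, for independent uniform $g,f\in X$ and uniform $h$,
\[
\E\min\{1,(D^h_{gf})^2\}\ge\frac{1}{12d}\Big(\frac1{2H}\Big)^2=\frac1{48dH^2}.
\]
Over the choice of $i$, the event $\sqrt{i/T}\le|D^h_{gf}|$ has probability at least $\min\{1,(D^h_{gf})^2\}-1/T$. On this event \textsc{Probe} is called and $|\Err(\mu_{g,h},f)|\ge\alpha$. The algorithm draws $g$ from $X$ with probability at least $|X|/N$, and $g$ is then uniform in $X$.

Let $x_t$ be the value of $|X|/N$ after $t$ iterations, and let $x_t=0$ if the pool has emptied. Proposition~\ref{prop:probe}(ii) now gives
\[
\E[x_{t-1}-x_t\mid\text{past}]\ge\frac{x_{t-1}^2}{50dH^2}-2e^{-L/2}.
\]
The sequence $x_t$ is nonincreasing in $[0,1]$. Summing over $t$ gives $T\,\E x_T^2/(50dH^2)\le2$, so $\E x_T\le10/L$.

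Thus each of $P_0,\dots,P_{M-1}$ ends with at most $15N/L$ members in expectation. The pool $P_M$ is empty, since $\eps_M\ge2$ and \textsc{Compare} deletes its whole input at this scale. The expected size of $\V$ after the phase is therefore at most $15MN/L\le N/2$. After $R$ phases, $\V$ is empty with probability at least $1-\delta/2$.

\paragraph{The output is near-optimal.} The following events hold together with probability at least $1-\delta/2$. To see this, take a union bound over at most $3RMT$ calls, each failing with conditional probability at most $2e^{-L/2}$, and over $RM$ pools.
\begin{enumerate}
\item No call other than an opening call deletes $f^*$. This follows from Proposition~\ref{prop:probe}(i), (iii) and Proposition~\ref{prop:compare}(i).
\item If at most a $1/L$ fraction of the input of an opening call is $\eps_0$-optimal, that call does not delete $f^*$. If a larger fraction is, the call draws an $\eps_0$-optimal policy. The latter fails with probability at most $e^{-L^2}$.
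\item All return estimates in the opening calls are accurate to $\eps_0/8$.
\item In each pool, the drawn indices satisfy $\sum_t1/i_t\le3L$. Indeed, the terms lie in $[0,1]$ and their means sum to at most $1+\ln T\le L$. So $\E\exp(\sum_t1/i_t)\le e^{2L}$, and the failure probability is at most $e^{-L}$.
\end{enumerate}
If in addition $\V$ ends empty, then $f^*$ was deleted. By items 1 and 2, some opening call drew an $\eps_0$-optimal policy. By item 3, the output is $(5\eps_0/4)$-optimal, and $5\eps_0/4\le\eps$.

\paragraph{Number of episodes.} By item 4, the calls of \textsc{Probe} on $P_j$ in one phase use at most
\[
\sum_t\frac{2L^6\,2^jKT}{i_t\eps_j^2}\le24\cdot2^{-j}\,\frac{L^9dH^2K}{\eps^2}
\]
episodes. The calls of \textsc{Compare} at scale $\eps_j$ use $O(TL^5/\eps_j^2)$. Summing over $j$ and over the $R$ phases completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
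We describe the common structure of the instances, give one family for each term of $\bar K$, and then show that the good room cannot be detected.

\paragraph{Rooms.} As in \citet{domingues}, take a path of $\lceil H/2\rceil$ nodes, and attach to each node a complete binary tree with $2^{\lfloor\log_2d\rfloor}$ leaves. The leaves are the rooms. There are $D\ge\max\{64,dH/4\}$ of them, with at most $d$ at each depth, and all are reached by step $H$. At an inner node, the at most two actions that lead to its children are valid, with $r=e=0$. The others end the episode with $r=0$ and $e=1$. An ended episode stays in an absorbing state with zero reward and a single valid action, which every hypothesis plays.

Let $N'=\lfloor N/D\rfloor\ge\sqrt N$. Each family specifies an integer $m\le A-1$ and a number $\beta\in[8\eps,1/32]$. Put $p=8\eps/\beta$. A \emph{label} equals $0$ with probability $1-p$, and is otherwise uniform in $\{1,\dots,m\}\times\{+,-\}$. On entering a room, the agent observes the name of the room, fresh independent labels $x_1,\dots,x_{N'}$, and an identifier drawn uniformly from a very large finite set. It acts once, and the episode ends.

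Every room has a valid \emph{default} action with $e=0$ and $r\sim\Ber(1/2)$, and $m$ \emph{candidate} actions. All remaining actions have $e=1$ and $r=0$. An instance consists of a good room $c$, an index $i\le N'$, and a hidden table with one entry for each room and identifier. We draw the table entries independently. Rewards are Bernoulli, and are independent of the signal unless stated otherwise.

\paragraph{Family I (gaps).} Fix $3\le j\le k$, and let
\[
m=\Big\lfloor\frac{(j-2)u}{u-\ell}\Big\rfloor,\qquad \nu=\frac{j-2}{m},\qquad \beta=\max\{8\eps,\nu\Delta_j\}.
\]
Then $\kappa j/12\le m\le A-1$ and $(u-\ell)/u\le\nu\le\min\{1,4/\kappa\}$.

A table entry is a uniform set of $j-2$ candidates. These are valid, with $e=0$ and mean reward $1/2-\beta-\Delta_j$. The other candidates are invalid, with $e\sim\Ber(u)$ and mean reward $1/2-\beta$. Let $Q_0$ be the law of $(r,e)$ for one candidate, averaged over the entry. Its mean signal is $u(1-\nu)\le\ell$.

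The good room differs only when $x_i\ne0$. If $x_i=(a,+)$, then action $a$ has the joint law obtained from $Q_0$ by raising $\Pb(r=1\mid e)$ by $3\beta$. It is therefore valid, with mean reward $1/2+2\beta-\nu\Delta_j\ge1/2+\beta$. If $x_i=(a,-)$, then $a$ keeps its signal law from the table and its mean reward is lowered by $3\beta$.

At most $j$ actions are valid in any state, and all but at most two of them have gap at least $\Delta_j$. So the profile is respected.

\paragraph{Family II (signal).} Let $m=A-1$ and $\beta=\max\{8\eps,\sqrt I/32\}$. A candidate is normally invalid, with $e\sim\Ber(u)$ and mean reward $1/2-\beta$. In the good room, $x_i=(a,\pm)$ makes $a$ valid, with $e\sim\Ber(\ell)$ and mean reward $1/2\pm\beta$. In the other rooms a table entry is an independent label. If it equals $(a,\pm)$, then $a$ is valid, with $e\sim\Ber(\ell)$ and mean reward $1/2$. At most two actions are valid, so the profile is respected.

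\paragraph{The assumptions hold.} Define $f_{c,i}$ as follows. Its policy moves toward $c$ when possible and takes a fixed valid action at the other inner nodes. It plays $a$ in room $c$ when $x_i=(a,+)$, and plays the default in all other room states. This policy is valid and optimal in the instance $(c,i)$. Its value function there does not depend on the table, and we take it as $V_{f_{c,i}}$. The class $\F=\{f_{c,i}\}$ has size at most $N$ and satisfies Assumption~\ref{as:real}.

Transitions are the same in all instances, so all Bellman errors vanish outside the rooms. A roll-in ends in a deterministic node, and there are at most $d$ rooms at each depth. Hence Assumption~\ref{as:rank} holds.

The optimal value is at least $1/2+p\beta/2=1/2+4\eps$, and no other room pays more than $1/2$. So a policy that enters $c$ with probability at most $1/2$ is not $\eps$-optimal.

\paragraph{Information in one visit.} Let $Q(\cdot\mid a,z)$ be the law of $o=(r,e)$ in the good room when $x_i=z$, averaged over the table entry. Let $\bar Q(\cdot\mid a)$ be its average over the label $z$. In both families, $\bar Q$ is exactly the averaged law in the other rooms. Let $\iota$ be the largest mutual information between $z$ and $o$, over all actions $a$. For any reference law $Q'$, this information is at most $\E_z\mathrm{KL}(Q(\cdot\mid a,z)\,\|\,Q')$. We bound KL divergences by $\chi^2$ divergences.

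In Family I, $Q_0(r=1\mid e)\in[7/16,1/2]$. Taking $Q'=Q_0$ gives $\iota\le37p\beta^2/m$, and so
\[
\eps^2/\iota=\Omega(m\eps/\beta)=\Omega\big(\kappa j\min\{1,\kappa\eps/\Delta_j\}\big).
\]
In Family II with $u\le3/4$, take $Q'$ to be the law of an invalid candidate. This gives $\iota\le(p/m)(8I+17\beta^2)=O(p\beta^2/m)$. If $u>3/4$, then $I\ge1/24$ and $\beta=\Omega(1)$. The law of $o$ depends only on whether $z$ is $(a,+)$, $(a,-)$ or neither. The entropy of this variable gives $\iota=O((p/m)\ln(A/\eps))$. In both cases,
\[
\eps^2/\iota=\Omega\big(\min\{A,A\eps/\sqrt I\}/\ln(A/\eps)\big).
\]
For nonnegative numbers $v_j$ we have $\sum_{j\le k}v_j\le(1+\ln k)\max_jjv_j$. For $v_j=\min\{1,\kappa\eps/\Delta_j\}$, the maximum is attained at some $j\ge3$. Hence one of the families satisfies
\[
\iota\le\iota_0:=C_1\eps^2\ln(A/\eps)/\bar K
\]
for an absolute constant $C_1\ge1$. Fix that family, and let $n_0=\lfloor\ln N'/(400\iota_0)\rfloor$, which is at least $1$ for large $C$. It remains to show that a budget of $n\le Dn_0/64$ episodes is not enough.

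\paragraph{The good room is not detected.} Identifiers repeat with arbitrarily small probability. Up to this error, we may treat table entries as redrawn at each visit. Let $\Pb_0$ be the law of the interaction when no room is good. Let $\Pb_c$ be its law when $c$ is good and $i$ is uniform.

Under $\Pb_0$, at most $D/4$ rooms have more than $4n/D$ expected visits. At most $D/4$ rooms have a chance above $4/D$ of being entered by the output policy with probability above $1/2$. Choose a room $c$ of neither kind. Let $\mathcal B$ be the event that $c$ is visited at most $n_0$ times and the output policy enters it with probability at most $1/2$. By Markov's inequality, $\Pb_0(\mathcal B)\ge7/8$.

We transfer this bound to $\Pb_c$ by a soft-covering argument, in the style of \citet{cuff}. For a sequence $\mathbf h=(a_t,o_t)_t$ of length at most $n_0$ with all $\bar Q(o_t\mid a_t)>0$, and for independent labels $\mathbf z=(z_t)_t$, define
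\[
\Lambda(\mathbf h,\mathbf z)=\prod_t\frac{Q(o_t\mid a_t,z_t)}{\bar Q(o_t\mid a_t)},\qquad
\varphi(\mathbf h)=\E_{\mathbf z}\min\{\Lambda(\mathbf h,\mathbf z),(N')^{1/4}\}.
\]
Draw the labels of the first $n_0$ visits to $c$ in advance, and let $\mathbf x_i$ be the sequence of their $i$-th coordinates. For fixed $\mathbf h$, Hoeffding's inequality for the truncated variables gives
\begin{equation}\label{eq:cover}
\frac1{N'}\sum_i\Lambda(\mathbf h,\mathbf x_i)\ge\varphi(\mathbf h)-\frac1{20},
\end{equation}
except with probability $\exp(-\sqrt{N'}/200)$. There are at most $(4A+1)^{n_0}$ sequences, and $n_0\le A\ln N'/\eps^2$. For large $C$, \eqref{eq:cover} therefore holds for all $\mathbf h$ simultaneously with probability at least $19/20$. In particular, it holds for the sequence $\mathbf h$ that the algorithm generates in its first $n_0$ visits to $c$, or in all of them if there are fewer. On $\mathcal B$, the left side of \eqref{eq:cover} is the likelihood ratio of $\Pb_c$ to $\Pb_0$. Since $\varphi\le1$,
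\[
\Pb_c(\mathcal B)\ge\Pb_0(\mathcal B)-\E_0[1-\varphi(\mathbf h)]-1/10.
\]
Using $\E_{\mathbf z}\Lambda=1$ and $x\ln x\ge-1$,
\[
1-\varphi(\mathbf h)\le\E_{\mathbf z}\big[\Lambda\mathbf 1\{\Lambda>(N')^{1/4}\}\big]\le\frac{4(\E_{\mathbf z}[\Lambda\ln\Lambda]+1)}{\ln N'}.
\]
The factors of $\Lambda$ are independent with mean one, so $\E_{\mathbf z}[\Lambda\ln\Lambda]$ is a sum of one term for each visit. Under $\Pb_0$ we have $o_t\sim\bar Q(\cdot\mid a_t)$. The conditional mean of the $t$-th term is then the mutual information for action $a_t$, which is at most $\iota_0$. Thus
\[
\E_0[1-\varphi(\mathbf h)]\le\frac{4(n_0\iota_0+1)}{\ln N'}\le\frac1{20},
\]
and $\Pb_c(\mathcal B)\ge7/8-3/20>2/3$. For some index $i$ and some table, the algorithm therefore fails with probability more than $1/2$. Since $Dn_0/64=\Omega\big(dH\bar K\ln N/(\eps^2\ln(A/\eps))\big)$, the theorem follows. \qed

\end{document}
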